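# Conformal Controllers in One Step: A Direct Proof of the Long-Term Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Conformal Decision Theory, due to Lekeufack, Angelopoulos, Bajcsy, Jordan, and Malik. The theorem bounds the average loss of a conformal controller on an arbitrary data sequence. Our proof splits the loss at the start of the final run of conservative decisions and estimates the two pieces in one inequality. It needs no auxiliary lemma, inductive invariant, or argument by contradiction, and it gives the original constant for every safety horizon. The same split also controls risk in settings where the control variable diverges.

## I. Introduction

A conformal controller makes an autonomous system more cautious after a large loss and less cautious after a small one. Lekeufack et al. [1] proved that this feedback keeps the average loss at time $t$ at most $O(1/t)$ above its target, whatever the data. The essential requirement is that any $K$ cautious decisions in a row meet the target on average.

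The work in their proof lies in a lemma stating that the control variable never falls below a fixed level. Can the risk be bounded without first proving such a statement? It can, by the following observation:

> *The **update rule** accounts for the loss before the final conservative run, and the **safety assumption** accounts for the loss during it.*

This note makes two contributions:

- We prove Theorem 1 of [1] at full strength by a single splitting of the cumulative loss.
- We read off from the same argument a bound for arbitrary initialization and for fallback decisions whose excess loss grows sublinearly.

## II. Related Work

**Online Conformal Prediction & Risk Control.** The strategy of bounding the iterates and then summing the updates goes back, in this literature, to Gibbs and Candès [2]. Feldman et al. [3] carried it to more general losses. Angelopoulos, Candès, and Tibshirani [4, Proposition 2] gave a short two-case induction on the cumulative coverage error. These arguments use safety in a single round, which corresponds to $K=1$.

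**Conformal Decision Theory.** The closest work is [1], whose proof is the only earlier one we know for general $K$. Its Lemma 1.1 takes a first violation of the iterate bound and derives a contradiction. Huriot and Sibai [5] quote the general theorem and repeat the first-violation argument for a variant with $K=1$. Overman and Bayati [6] apply conformal controllers to scalable oversight, also with $K=1$.

**Queues & Busy Periods.** Our splitting device is borrowed from queueing theory, where a backlog is bounded by going back to the start of the current busy period [7], [8]. Viewing accumulated constraint violation as a queue is also standard [9]. In the notation below, $(\lambda^{\rm safe}-\lambda_t)/\eta$ is a signed backlog with arrivals $\ell_t$ and service rate $\varepsilon$. Our contribution is to use this classical device to remove the lemma from the proof in [1]. No result from queueing theory is needed.

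## III. Conformal Decision Theory

We adopt the setting of [1]. In round $t\in[T]:=\{1,\dots,T\}$, an agent holds a family $\mathcal D_t=\{D_t^\lambda:\mathcal X\to\mathcal U,\ \lambda\in\mathbb R\}$ of decision functions. It sees an input $x_t$, acts using a *control variable* $\lambda_t$, and then observes a target $y_t\in\mathcal Y$. Given a loss function $\mathcal L:\mathcal U\times\mathcal Y\to[0,1]$, its loss and empirical risk are

$$
\ell_t:=\mathcal L\big(D_t^{\lambda_t}(x_t),y_t\big),\qquad \hat R_t:=\frac1t\sum_{i=1}^t\ell_i .
$$

The data may be chosen adversarially. For a risk level $\varepsilon\in[0,1]$ and a step size $\eta>0$, the *conformal controller* sets

$$
\lambda_{t+1}=\lambda_t+\eta(\varepsilon-\ell_t),\qquad t\in[T]. \tag{1}
$$

The *excess* of a set of rounds is the sum of $\ell_i-\varepsilon$ over that set. A single round has excess at most $1$, so it lowers the control variable by at most $\eta$.

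## IV. Theory & Proof of the Risk Bound

We first state the safety assumption, and then the theorem and its proof. Given a threshold $\lambda^{\rm safe}\in\mathbb R$, call round $i$ *conservative* if $\lambda_i\le\lambda^{\rm safe}$.

**Definition 1 (Eventually Safe [1]).** *The sequence $\mathcal D_{1:T}$ is eventually safe, with threshold $\lambda^{\rm safe}$, level $\varepsilon^{\rm safe}\in[0,1]$, and integer horizon $K\ge1$, if for all control values and data, any $K$ consecutive conservative rounds have average loss at most $\varepsilon^{\rm safe}$.*

The definition in [1] labels these rounds $1,\dots,K$, and the proof there applies it to a window in an arbitrary position. We have made that reading explicit. Section V-A shows that it is needed.

**Theorem 1 (Conformal Controller [1]).** *Let $\mathcal D_{1:T}$ be eventually safe with $\varepsilon^{\rm safe}\le\varepsilon$, and run (1) from $\lambda_1\ge\lambda^{\rm safe}-\eta$. Then for every data sequence and every $t\in[T]$,*

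$$
\hat R_t\le\varepsilon+\frac{(\lambda_1-\lambda^{\rm safe})/\eta+K}{t}. \tag{2}
$$

This includes the range $K\le t\le T$ stated in [1].

*Proof of Theorem 1.* Let $s\in[t+1]$ be the smallest index such that rounds $s,\dots,t$ are all conservative, where $s=t+1$ gives the empty run. Then $\lambda_s\ge\lambda^{\rm safe}-\eta$: this is the hypothesis if $s=1$, and otherwise $\lambda_s\ge\lambda_{s-1}-\eta>\lambda^{\rm safe}-\eta$.

The run $s,\dots,t$ divides into blocks of $K$ consecutive rounds, each with excess at most $0$, and at most $K-1$ leftover rounds, each with excess at most $1$. Summing (1) over the rounds before $s$, we therefore get

$$
t(\hat R_t-\varepsilon)
=\frac{\lambda_1-\lambda_s}{\eta}+\sum_{i=s}^{t}(\ell_i-\varepsilon)
\le\left(\frac{\lambda_1-\lambda^{\rm safe}}{\eta}+1\right)+(K-1). \tag{3}
$$

Dividing by $t$ gives (2). ∎

**Remark 1.** The proof in [1] first establishes $\lambda_t\ge\lambda^{\rm safe}-K\eta$ for all $t$. To do so, it selects a first violation, propagates a family of inequalities $K$ steps backward, checks that those steps exist, and sums the update over them to reach a contradiction. A separate summation then converts the iterate bound into (2). That argument can be recast as a strong induction in the style of [4]. It then still needs the auxiliary bound, $K$ base cases, a multi-step drift estimate, a two-case inductive step, and the final conversion.

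The proof above treats one time $t$ and estimates one iterate, $\lambda_s$, by looking back at most one step. The iterate bound of [1] becomes a consequence of (2), because $\lambda_{t+1}=\lambda_1-\eta t(\hat R_t-\varepsilon)$.

### Conformal Control Without a Fixed Horizon

The horizon $K$ served only to bound the excess of one conservative run. Any other bound on that excess can take its place. Write $[a]_+:=\max\{a,0\}$.

**Corollary 2.** *Let $h$ be nonnegative and nondecreasing, and run (1) from any $\lambda_1\in\mathbb R$. Suppose that, for each $m\ge1$, every run of $m$ consecutive conservative rounds has excess at most $h(m)$. Then for all $t\in[T]$,*

$$
\hat R_t\le\varepsilon+\frac{\big[(\lambda_1-\lambda^{\rm safe})/\eta+1-\varepsilon\big]_++h(t)}{t}.
$$

*Proof.* Define $s$ as before and use the equality in (3). Its first term is zero if $s=1$. If $s>1$, then $\lambda_s>\lambda^{\rm safe}-\eta(1-\varepsilon)$, so that term is at most $(\lambda_1-\lambda^{\rm safe})/\eta+1-\varepsilon$. Its second term is the excess of a possibly empty conservative run of length at most $t$, and so is at most $h(t)$. ∎

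Under Definition 1 with $\varepsilon^{\rm safe}\le\varepsilon$, we may take $h\equiv(K-1)(1-\varepsilon)$, since each leftover round has excess at most $1-\varepsilon$. This gives an explicit constant for the arbitrary initializations discussed in [1, Remark 1]. When $\lambda_1\ge\lambda^{\rm safe}$, it also improves $K$ in (2) to $K(1-\varepsilon)$.

## V. Examples

Two examples illustrate the hypotheses. In both, $\mathcal U=[0,1]$, $\mathcal L(u,y)=u$, and $\lambda_1=\lambda^{\rm safe}=0$.

### A. Safety in the First Window Only

**Setup.** Take $K=1$ and $\varepsilon=\varepsilon^{\rm safe}=0$. For every $\lambda$, let $D_1^\lambda\equiv0$ and let $D_t^\lambda\equiv1$ for $t\ge2$.

**Results.** The first window is safe, but $\hat R_3=2/3$ while the right side of (2) is $1/3$. Thus the theorem would be false if Definition 1 constrained only the first $K$ rounds.

### B. A Fallback That Improves Over Time

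**Setup.** Take $\varepsilon=1/2$. Let $D_t^\lambda\equiv\frac12+\frac1{2\sqrt t}$ for $\lambda\le0$, and let $D_t^\lambda\equiv1$ otherwise.

**Results.** Every loss exceeds $\varepsilon$, so Theorem 1 does not apply for any $K$. All rounds are conservative, and

$$
\lambda_{t+1}=-\eta\sum_{i=1}^t\frac1{2\sqrt i}\longrightarrow-\infty,
$$

so the iterates have no constant lower bound. Nevertheless, any $m$ conservative rounds have excess at most $\sum_{i=1}^m 1/(2\sqrt i)\le\sqrt m$. Corollary 2 gives $\hat R_t\le\frac12+\frac1{2t}+\frac1{\sqrt t}$, which tends to the target.

## VI. Discussion & Conclusion

The risk bound for conformal controllers follows from one split of the loss sequence, and the split explains each part of the constant. The term $(\lambda_1-\lambda^{\rm safe})/\eta$ pays for reaching the safe threshold, $1$ pays for overshooting it, and $K-1$ pays for an unfinished safety window. The hypothesis on $\lambda_1$ says that the controller starts no lower than one overshoot permits. As in [1], the guarantee concerns risk alone and says nothing about the utility of the decisions.
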